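# Sharp exponents for the cost of batch effects in copy number association tests with many states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wang, Wu and Xi test for association between copy number and disease by comparing the weights of two Gaussian mixtures whose means lie near known anchors. To absorb batch effects, they let the means and variances differ between cases and controls. We determine what this robustness costs any test. We consider $K$ anchors at unit spacing, isotropic bins of $p$ probes, variances in $[\sigma^2,\sigma^2+W]$ with $W$ fixed, and a small fixed difference in the weights. Let $\sigma\to\infty$ with $\sigma^2\ll K\le e^{o(\sigma^2)}$. For $p\ge2$, the logarithm of the minimax sample size is asymptotic to $\pi^2\sigma^2/p$ without batch effects and to $4\pi^2\sigma^2/p$ with them. For $p=1$, the two constants tend to $4\pi^2$ and $16\pi^2$ if we then let $W\to\infty$. If instead $\sigma>0$ is fixed and $K\to\infty$, batch effects raise the sample size from order $K^{2/3}$ to $K^{1-o(1)}$. The main step is to find how wide a spectral gap a sum of anchored Gaussians with unequal variances can have.

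## 1. Introduction

Case-control studies of copy number variation (CNV) observe a noisy intensity in place of the copy number, and the two groups are often measured in different batches. A difference in intensity may therefore be purely technical [1]. Wang, Wang, Wu and Xi [18] give each group its own Gaussian mixture and compare only the weights. The states are matched through anchors $\tau_k$, each mean being closer to its anchor than half the smallest gap between anchors. They prove that the power of their test tends to one at a fixed alternative. They also suggest that anchoring will remain useful for very large models, provided the means are roughly known and not too close. We ask how many samples the best possible test needs in that regime.

Earlier quantitative work on Gaussian mixtures is of two kinds. The first fixes the number of components and allows unequal variances. Kalai, Moitra and Valiant [11] and Moitra and Valiant [13] showed by counting sign changes that $4K-2$ moments identify a mixture, and Hardt and Price [9] found the rate for two components. Nguyen, Le, Rinaldo and Ho [14] recently obtained separation-dependent minimax rates. For a cluster of $K$ components, these are governed by the moment of order $4K-2$ in the worst case, and of order $3K-1$ near distinct means with equal variances. The constants depend on $K$.

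The second kind lets $K$ grow. For components of a common shape, the frequency needed to resolve separated means is known from Ingham [10], Donoho [5] and Moitra [12]. Qiao et al. [15] located the separation threshold for learning spherical mixtures in low dimension, and named general Gaussians on the line as a direction for future work. Results that allow unequal variances [16, 20] require gaps that are large relative to the standard deviations. Gassiat and Naulet [7] treat order estimation with equal variances when $K\le\sigma^2$ in our units, which is the opposite of our regime. For two samples with observed states, order $K^{2/3}$ observations are necessary and sufficient [2].

In this paper we prove upper and lower bounds with matching exponents, both in the noise level and in the number of states.

- Under heavy noise, with $\sigma^2\ll K\le e^{o(\sigma^2)}$ and at least two probes per bin, batch effects raise the minimax sample size to the power $4+o(1)$ (Theorem 2.6(a)).
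- With one probe, unequal variances multiply both exponents by up to four, and the factor approaches four as the fixed variance range widens (Theorem 2.6(b)). With batch effects the critical frequency is then $4\pi$, although three unknowns per state would suggest $3\pi$.
- At any fixed positive noise level, batch effects change the dependence on $K$ from $K^{2/3}$ to $K^{1-o(1)}$ (Theorem 2.7).

These statements concern equally spaced anchors and a small fixed difference in the weights. When all variances are equal, the noise exponents are those that [5, 10, 12] would lead one to expect. To our knowledge, the critical frequency for unequal variances, its halving by a second probe, and the change in the power of $K$ are new.

## 2. Methods

### 2.1. Model formulation

We rescale so that $\tau_k=k$. Fix $0<\zeta<1/2$, $\sigma>0$, $W\ge0$ and a bin length $p\ge1$. As in [18], the observations in a bin have law

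$$
P_\theta=\sum_{k=1}^K\alpha_k\,N(\mu_k\mathbf 1_p,\sigma_k^2\mathbf I_p),\qquad |\mu_k-k|\le\zeta,\qquad \sigma^2\le\sigma_k^2\le\sigma^2+W .
$$

Here $\alpha$ is a probability vector, and zero weights are allowed. We observe $n$ cases from $P_{\theta^d}$ and $n$ controls from $P_{\theta^c}$, all independent. For $0<\epsilon<2$ we test

$$
H_0:\ \alpha^d=\alpha^c\qquad\text{against}\qquad H_1:\ \|\alpha^d-\alpha^c\|_1\ge\epsilon .
$$

Let $b\in\{1,2\}$ be the number of batches. When $b=1$, the parameters $(\mu_k,\sigma_k^2)$ are unknown but common to the two groups. When $b=2$, each group has its own. We write $N_b$ for the least $n$ at which some test has both error probabilities at most $1/3$, uniformly over the parameters.

### 2.2. The critical frequency

Gaussian noise of variance $s$ damps the frequency $\xi$ by $e^{-s\xi^2/2}$. The sample size is therefore governed by the lowest frequency at which two mixtures with different weights must differ. We use $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$. A bounded function *has gap $a$* if its distributional Fourier transform vanishes on $(-a,a)$.

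Let $\phi_w$ be the $N(0,w)$ density. For $\vartheta=(m,w)$ in $\mathcal D=[-\zeta,\zeta]\times[1,1+W]$, put $g_\vartheta(x)=\phi_w(x-m)$. Up to a common amount of noise, a difference of two univariate mixtures has the form

$$
u(x)=\sum_k\big\{\beta_k\,g_{\vartheta_k}(x-k)-\beta_k'\,g_{\vartheta_k'}(x-k)\big\},\qquad \vartheta_k,\vartheta_k'\in\mathcal D,\quad \vartheta_k=\vartheta_k'\ \text{ if } b=1. \tag{1}
$$

We also need limits in which $\vartheta_k$ and $\vartheta_k'$ merge. A *cell function* is

$$
\varphi=c\,g_\vartheta+c'\int_0^1\partial_e g_{\vartheta+rte}\,dr, \tag{2}
$$

where $c,c'$ are real, $t\ge0$, $e$ is a unit vector, $\partial_e$ is the derivative in the parameter along $e$, and $\vartheta,\vartheta+te\in\mathcal D$. We require $c'=t=0$ if $b=1$, and $e=(\pm1,0)$ if $W=0$. The *size* of $\varphi$ is $|c|+|c'|$. The two functions combined in (2) are linearly independent, so $\varphi\equiv0$ only if its size is zero.

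For $t>0$ the integral in (2) equals $(g_{\vartheta+te}-g_\vartheta)/t$. Hence the $k$-th term of (1) is a translated cell function with $c=\beta_k-\beta_k'$. An *anchored sum* is a series $\sum_{k\in\mathbb Z}\varphi_k(x-k)$ of cell functions of bounded size. It is entire, and bounded on $\mathbb R$. Finally, set

$$
q=b\ \text{ if } W=0,\qquad q=2b\ \text{ if } W>0 .
$$

We use three lemmas. The first is known, and the other two are proved in the appendix.

**Lemma 2.1.** *A real linear combination of $r$ univariate Gaussian densities has at most $2(r-1)$ sign changes, and at most $r-1$ if the variances are equal. The same bounds hold for pointwise limits of such combinations.*

The first bound is proved in [11] for distinct variances, and the second is Descartes' rule for exponential sums. The remaining cases follow because strict sign changes persist under small perturbations.

**Lemma 2.2.** *An anchored sum with gap $a>q\pi$ vanishes identically.*

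**Lemma 2.3.** *If an anchored sum vanishes identically, so does each of its cell functions.*

These lemmas imply that any band of frequencies extending past $q\pi$ determines the weights stably.

**Theorem 2.4.** *Let $a>q\pi$, and let $\kappa$ be a Schwartz function with $\hat\kappa\ne0$ on $(-a,a)$. There is $C=C(\kappa,\zeta,W)$ such that every finite sum (1) with real coefficients satisfies*

$$
\sum_k|\beta_k-\beta_k'|\le C\,\|\kappa*u\|_1 .
$$

The next theorem shows that no threshold below $2b\pi$ works for all $W$, however tightly the means are anchored.

**Theorem 2.5.** *Let $0<a<2b\pi$. There are $W_0=W_0(a,\zeta)$ and a sum (1) over $k\in\mathbb Z$, with $W=W_0$ and with parameters periodic in $k$, such that:*

(a) *$u$ has gap $a$;*

(b) *$\beta_k,\beta_k'\ge0$, and every mean is within $\zeta/2$ of its anchor;*

(c) *over one period, $\sum\beta_k=\sum\beta_k'=1$ and $\sum|\beta_k-\beta_k'|\ge3/2$.*

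In this example almost every Gaussian cancels one complex Fourier coefficient, its weight matching the modulus and its position matching the phase.

### 2.3. Sample size under heavy noise

**Theorem 2.6.** *For positive $a_-,a_+$ consider the bounds*

$$
\exp(a_-^2\sigma^2/p)\ \le\ N_b\ \le\ C\,K\epsilon^{-2}\exp(a_+^2\sigma^2/p), \tag{3}
$$

*where $C=C(a_+,\zeta,p,W)$. Below, $C'=C'(a_-,\zeta,p)$.*

(a) *Suppose that $p\ge2$ or $W=0$, and that $a_-<b\pi<a_+$. The upper bound holds for all $K,\sigma,\epsilon$. The lower bound holds whenever $\sigma\ge C'$, $K\ge C'\sigma^2$ and $\epsilon\le\zeta^2$.*

(b) *Suppose that $p=1$ and $a_-<2b\pi<a_+$. The upper bound holds for all $K,\sigma,\epsilon,W$. The lower bound holds whenever $W\ge C'$, $\sigma\ge C'$, $K\ge C'\sigma^2$ and $\epsilon\le1$.*

Fix $\epsilon\le\zeta^2$ and $W$, and let $\sigma\to\infty$ with $K/\sigma^2\to\infty$ and $\log K=o(\sigma^2)$. Theorem 2.6 gives the following limits of $p\log N_b/(\pi^2\sigma^2)$. In the last row, the lower and upper limits in $\sigma$ both converge to the stated value as $W\to\infty$.

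| | no batch effects ($b=1$) | batch effects ($b=2$) |
|---|---|---|
| $p\ge2$, or $W=0$ | 1 | 4 |
| $p=1$, $W\to\infty$ | 4 | 16 |

### 2.4. Sample size with many states

We now fix the noise level. It may be so small that almost every observation can be assigned to its state correctly.

**Theorem 2.7.** *Fix $\sigma>0$, $\zeta$, $p$, $W$ and $\epsilon$, and let $K\to\infty$.*

(a) *$N_1=O(K^{2/3})$. This order is exact if $\epsilon$ is below an absolute constant.*

(b) *$N_2=O(K)$, and for every $\gamma>0$ we have $N_2\ge K^{1-\gamma}$ for all large $K$.*

Nearly linear lower bounds are known for tolerant testing, where the weights may differ slightly under the null hypothesis [3]. In Theorem 2.7(b) the weights are exactly equal under $H_0$, and the loss comes entirely from shifts in the means.

## 3. Discussion

The lower bounds apply to every test, including the likelihood ratio test of [18] with any prior variance. They also apply to the larger model of [18] with probe-specific means and variances, for which we do not prove matching upper bounds. Theorem 2.6 gives a further reason for binning. With a wide variance range, a second probe divides the exponent by nearly eight, whereas averaging the noise alone would divide it by two.

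The sharp exponents require many states and do not give the sample size for $K=5$. The constant in Theorem 2.4 comes from compactness and is not explicit, and we make no claim about computation. The lower bound in Theorem 2.6(b) remains valid when $W$ is proportional to $\sigma^2$. We do not know whether $16\pi^2$ is then still the right constant, measured against the largest variance.

## 4. Appendix

Constants $c,C$ may change from line to line. Throughout, $s=\sigma^2/p$, and $\bar X$ is the average of the $p$ probes of one observation.

### 4.1. Proof of Theorem 2.4

We use Beurling's method of weak limits of translates, which was combined with zero counting for Gaussians of a common width in [8].

Suppose the inequality fails. Then for each integer $n\ge1$ there is a finite sum $u_n$ whose cell sizes $A_k$ satisfy $\|\kappa*u_n\|_1<n^{-3}\sum_kA_k$. Put $\omega(j)=(1+|j|/n)^2$, so that $\omega(i+j)\le\omega(i)\omega(j)$. Call $k$ a *peak* if $A_j\le A_k\,\omega(j-k)$ for all $j$.

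Given $j$, any $k$ that maximizes $A_k/\omega(k-j)$ is a peak and satisfies $A_j\le A_k/\omega(k-j)$. Since $\sum_j1/\omega(j)\le3n$,

$$
\sum_jA_j\le3n\sum_{\text{peaks}}A_k .
$$

Also,

$$
\sum_{\text{peaks}}\int_{k-n}^{k+n}|\kappa*u_n|\le3n\,\|\kappa*u_n\|_1 .
$$

Some peak therefore has $\int_{k-n}^{k+n}|\kappa*u_n|\le9A_k/n$. Translate this peak to $0$ and normalize so that $A_0=1$. Then $A_j\le(1+|j|/n)^2$ for all $j$.

The parameters $(\vartheta,e,t)$ lie in a compact set. Along a subsequence, the parameters and coefficients of every cell converge. The limit is an anchored sum $u$ with $A_0=1$ and all $A_j\le1$. A cell function $\varphi$ of size $A$ satisfies $|\kappa*\varphi(x)|\le CA(1+|x|)^{-4}$, so dominated convergence gives $\kappa*u\equiv0$. Thus $u$ has gap $a$. Lemmas 2.2 and 2.3 give $A_0=0$, a contradiction. ∎

### 4.2. Proof of Theorem 2.5

Let $L$ be a large integer and put $\xi_j=(2j-1)\pi/L$. We first construct real atomic measures $\nu_0=\delta_0,\nu_1,\dots,\nu_J$ with $\xi_{J+1}>a$ and

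$$
\hat\nu_{j-1}(\xi_j)+\hat\nu_j(\xi_j)=0,\qquad j=1,\dots,J. \tag{4}
$$

Every atom will lie within $\zeta/4$ of one of the anchors $0,\dots,L-1$. Each anchor will carry at most $b$ atoms in total, of opposite signs if it carries two. The anchor $0$ is reserved for $\nu_0$.

*Step 1: two types of measure.* A *single* is one atom of weight $\pm1$. A *link* $\nu_j$ has four atoms, near four anchors that are used for nothing else. The functions $\cos\xi_jx$, $\sin\xi_jx$, $\cos\xi_{j+1}x$, $\sin\xi_{j+1}x$ are analytic and linearly independent. We can therefore place the four atoms so that the evaluation matrix is invertible. The weights of the link can then give $\hat\nu_j(\xi_j)$ and $\hat\nu_j(\xi_{j+1})$ any two complex values.

Choosing the weights of the links in increasing order of $j$, we can satisfy every equation in (4) that involves a link. It remains to arrange (4) for consecutive singles, while using few links.

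*Step 2: allocating the anchors.* Choose integers $M$, then $H\ge16\pi M^2/\zeta$, then $L\ge2H^3(M+1)$. We use the anchors from left to right. Every index $j\ge1$ with $\xi_j<1/M$ is a link. Together with $\nu_0$, these use at most $L/M+3$ anchors.

The later indices are grouped into blocks. Let $\xi\ge1/M$ be the frequency of the first unused index. By Dirichlet's approximation theorem there are integers $1\le h\le H$ and $r$ with $|\xi h-2\pi r|\le2\pi/H$. The block consists of $bh$ *runs*, each made of one link followed by $M$ singles. It has at most $2H(M+1)$ indices, so its frequencies satisfy $0\le\xi_j-\xi\le2\pi/H^2$. Consequently,

$$
|2\pi r/\xi_j-h|\le4\pi M/H . \tag{5}
$$

Reserve $hM$ consecutive anchors $k,\dots,k+hM-1$ for the singles, and $4bh$ further anchors for the links. At each of $k,\dots,k+h-1$ place the first single of one run, with weight $+1$. If $b=2$, also place there the first single of another run, with weight $-1$.

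Within a run, if $\nu_{j-1}=\pm\delta_x$, put $\nu_j=\mp\delta_{x+2\pi r/\xi_j}$. This gives (4). By (5), the singles of a run that starts at $k'$ lie within $4\pi M^2/H\le\zeta/4$ of $k',k'+h,\dots,k'+(M-1)h$. Each of the $hM$ anchors thus receives $b$ atoms, with opposite signs if $b=2$.

Continue until the next block does not fit. A block uses $h(M+4b)\le H(M+8)$ anchors and supplies $bh(M+1)$ indices. Hence

$$
J\ge\frac{bM}{M+8}\Big(L-\frac LM-3-H(M+8)\Big).
$$

Taking $M$ and then $L$ large gives $\xi_{J+1}\ge2\pi J/L>a$.

*Step 3: choosing the variances.* We now make two terms dominate in each equation, in the manner of Viro's patchworking [17]. For $T>0$ put

$$
\lambda_j=\xi_j^2/2,\qquad w_i=1+T(J-i),\qquad \rho_i=e^{-T(\lambda_1+\dots+\lambda_i)},\qquad U=\sum_{i=0}^J\rho_i\,\nu_i*\phi_{w_i},
$$

with $\rho_0=1$. Then $\hat U(\xi_j)=\sum_iE_{ij}\hat\nu_i(\xi_j)$, where $E_{ij}=\rho_ie^{-w_i\lambda_j}$. Since $E_{ij}/E_{i-1,j}=e^{T(\lambda_j-\lambda_i)}$, the largest coefficients are $E_{j-1,j}=E_{jj}$, and all others are exponentially smaller. Therefore

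$$
\hat U(\xi_j)/E_{jj}\longrightarrow\hat\nu_{j-1}(\xi_j)+\hat\nu_j(\xi_j)\qquad(T\to\infty).
$$

Regard both sides as functions of the weights in $\nu_1,\dots,\nu_J$ and of the positions of the singles among them. The convergence holds locally in $C^1$.

At the solution from Step 2, the derivative of the limiting system is block triangular. Its $j$-th diagonal block is the derivative of $\hat\nu_j(\xi_j)$ in the parameters of $\nu_j$. This block is onto $\mathbb C$: for a link by Step 1, and for a single because weight and position control modulus and phase. By the inverse function theorem, for large $T$ a perturbation of size $o(1)$ gives $\hat U(\xi_j)=0$ for $j=1,\dots,J$. The singles keep their signs, and all atoms stay within $\zeta/2$ of their anchors.

*Step 4: periodic extension.* Put $u(x)=\sum_{l\in\mathbb Z}(-1)^lU(x-lL)$. Its Fourier series contains only the frequencies $\pm\xi_j$, with coefficients proportional to $\hat U(\pm\xi_j)$. Hence $u$ has gap $\xi_{J+1}>a$.

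Let $\beta_k$ and $\beta_k'$ be the absolute weights of the positive and negative Gaussians at anchor $k$, taken to be zero when absent. This gives the form (1), with period $2L$ and $W_0=TJ$. If $b=1$, each anchor has at most one Gaussian, so we may take $\vartheta_k=\vartheta_k'$. The positive and negative masses over a period are equal, because a shift by $L$ exchanges them.

As $T\to\infty$, we have $\rho_i\to0$ for $i\ge1$. Almost all positive mass in a period then sits at anchor $0$, and almost all negative mass at anchor $L$. Fixing a large $T$ and normalizing gives (c). ∎

### 4.3. Proof of Theorem 2.6

**Upper bounds.** Choose $a<a_+$, with $a>b\pi$ in case (a) and $a>2b\pi$ in case (b). Choose $\eta>0$ with $a^2+2\eta<a_+^2$, and put $t_1=a^2+\eta$, $t_2=a^2+2\eta$. Let $\chi=\hat\kappa$ be smooth, even, positive on $(-a,a)$ and zero elsewhere. Write $v_k=\sigma_k^2/p$.

If $p=1$, associate with an observation the random function $\Gamma$ defined by

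$$
\hat\Gamma(\xi)=\chi(\xi)\,e^{(s-1)\xi^2/2}\,e^{-i\xi\bar X}.
$$

Then $E_\theta\Gamma=\kappa*\sum_k\alpha_k\phi_{v_k-s+1}(\cdot-\mu_k)$. Theorem 2.4 gives

$$
\|\alpha-\alpha'\|_1\le C_0\,\|E_\theta\Gamma-E_{\theta'}\Gamma\|_1 \tag{6}
$$

for all $\theta,\theta'$, which must share their components if $b=1$. The constant $C_0$ does not depend on $K$ or $\sigma$.

If $p\ge2$, let $Z=(X_1-X_2)/\sqrt{2p}$, where $X_1,X_2$ are the first two probes. Given state $k$, the variables $\bar X$ and $Z$ are independent, with laws $N(\mu_k,v_k)$ and $N(0,v_k)$. Define $\Gamma=(\Gamma_1,\Gamma_2)$ by

$$
\hat\Gamma_j(\xi)=\chi(\xi)\,e^{(t_js-\xi^2)/2}\cos\!\big(Z\sqrt{t_j-\xi^2}\big)\,e^{-i\xi\bar X}.
$$

Taking expectations moves the unknown variances into the weights:

$$
E_\theta\Gamma_j=\kappa*\sum_k\beta_{kj}\,\phi_1(\cdot-\mu_k),\qquad \beta_{kj}=\alpha_ke^{-t_j(v_k-s)/2}.
$$

Theorem 2.4 with $W=0$ therefore controls $\sum_k|\beta_{kj}-\beta_{kj}'|$. Moreover, $\alpha_k=\beta_{k1}(\beta_{k1}/\beta_{k2})^{t_1/\eta}$. The map $(x,y)\mapsto x(x/y)^{t_1/\eta}$, set to zero at the origin, is Lipschitz on the convex cone $0\le y\le x\le e^{\eta W/2}y$. This cone contains every $(\beta_{k1},\beta_{k2})$. Thus (6) holds again, the norm of a pair being the sum of the norms.

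In both cases Plancherel's formula shows that each coordinate of $\Gamma$ satisfies

$$
E\Big[\int\big(1+(x-k)^2\big)\Gamma(x)^2dx\ \Big|\ \text{state }k\Big]\le B^2:=C(1+s^2)e^{t_2s}.
$$

Let $\bar\Gamma$ be the average over $n$ observations. By Cauchy–Schwarz, each coordinate satisfies

$$
E\|\bar\Gamma-E_\theta\Gamma\|_1\le\frac1{\sqrt n}\sum_k\sqrt{\alpha_k}\int E\big[\Gamma(x)^2\mid\text{state }k\big]^{1/2}dx\le B\sqrt{\pi K/n}.
$$

Consider the sets of pairs $(E_{\theta^d}\Gamma,E_{\theta^c}\Gamma)$ arising under $H_0$ and under $H_1$. They are at distance at least $\epsilon/C_0$. For $b=2$ this follows by applying (6) to each group. For $b=1$, the two entries are equal under $H_0$, and by (6) they differ by at least $\epsilon/C_0$ under $H_1$.

Reject when $(\bar\Gamma^d,\bar\Gamma^c)$ is farther than $\epsilon/(2C_0)$ from the null set. By Markov's inequality, $n=CKB^2/\epsilon^2$ observations suffice. Since $t_2<a_+^2$, this proves the upper bound in (3).

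**Lower bounds.** We start from a periodic sum $u=u^+-u^-$ of the form (1), where $u^+$ collects the terms with weights $\beta_k\ge0$ and $u^-$ those with weights $\beta_k'\ge0$. It will have a gap $a>a_-$ and means within $\zeta/2$ of the anchors. Each of $u^\pm$ will have mass one per period. Let $\ell$ be the period and let $\epsilon_1=\sum|\beta_k-\beta_k'|$ over one period.

In case (b), take $u$ from Theorem 2.5, so that $\epsilon_1\ge3/2$. In case (a), put $W_0=0$ and let $u$ be the $2$-periodization of $\nu*\phi_1$. For $b=1$ take $\nu=\delta_0-\delta_1$, which gives gap $\pi$ and $\epsilon_1=2$. For $b=2$ take $m=\zeta/2$ and

$$
\nu=\frac{\cos(\pi m)\,(\delta_0-\delta_1)-\delta_m+\delta_{1-m}}{1+\cos\pi m}.
$$

Here $\hat\nu(0)=\hat\nu(\pm\pi)=0$, so the gap is $2\pi$, and $\epsilon_1=2\tan^2(\pi\zeta/4)>\zeta^2$. In every case $\epsilon_1$ exceeds the largest $\epsilon$ allowed.

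We pass to finite mixtures with a Gaussian window, a device also used in [13, 15]. For a large constant $\Lambda$ put

$$
R=\lceil\Lambda s\rceil,\qquad S=\frac{2(R+1)(1+W_0)}\zeta,\qquad s_0=s-\frac S{S+1},\qquad F^\pm=\ell\,(\phi_Su^\pm)*\phi_{s_0}.
$$

The identity

$$
\phi_S(x)\,\phi_w(x-\mu)=\phi_{S+w}(\mu)\ \phi_{wS/(S+w)}\Big(x-\frac{\mu S}{S+w}\Big) \tag{7}
$$

shows that $F^\pm$ are positive combinations of Gaussians with variances in $[s,s+W_0]$. For $|k|\le R$, the means move by at most $(R+1)(1+W_0)/S=\zeta/2$. The terms with $|k|>R$ have total mass at most $Ce^{-cR}$, where $c$ does not depend on $\Lambda$.

With $s_1=s_0S/(S+s_0)\ge(s-1)(1-1/\Lambda)$, identity (7) also gives

$$
F^\pm(x)=\ell\,\phi_{S+s_0}(x)\,(u^\pm*\phi_{s_1})\Big(\frac{xS}{S+s_0}\Big).
$$

The Fourier series of $u^\pm$ converge absolutely. As $s\to\infty$, we therefore have $\ell\,u^\pm*\phi_{s_1}\to1$ uniformly, while $|u*\phi_{s_1}|\le Ce^{-a^2s_1/2}$. Hence $\int F^\pm\to1$ and $\int(\sqrt{F^+}-\sqrt{F^-})^2\le Ce^{-a^2s_1}$.

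Delete the terms with $|k|>R$ and normalize, obtaining densities $f^\pm$. By the triangle inequality in $L^2$,

$$
\int\big(\sqrt{f^+}-\sqrt{f^-}\big)^2\le C\big(e^{-a^2s_1}+e^{-cR}\big)\le\tfrac1{9}e^{-a_-^2s} \tag{8}
$$

if $\Lambda$ and then $s$ are large. Uniformly for $|k|\le S^{2/3}$ and bounded $m,w$, we have $\phi_{S+w}(k+m)/\phi_S(k)\to1$, and the remaining terms have vanishing mass. So the $\ell^1$ distance between the weight vectors of $f^\pm$ tends to $\epsilon_1$.

If $K\ge2R+1$, then after a shift by $R+1$ the densities $f^\pm$ are those of $\bar X$ under admissible parameters $\theta^\pm$. These share their components if $b=1$. The statistic $\bar X$ is sufficient, because either $p=1$ or all variances equal $\sigma^2$.

The pair $(\theta^+,\theta^+)$ satisfies $H_0$, and $(\theta^+,\theta^-)$ satisfies $H_1$. A test with both errors at most $1/3$ forces the two data laws to be at total variation distance at least $1/3$. The square of that distance is at most $n$ times the left side of (8). Hence $n\ge e^{a_-^2s}$. ∎

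### 4.4. Proof of Theorem 2.7

(a) We use the theorem of Chan, Diakonikolas, Valiant and Valiant [2]. Testing equality of two distributions on $m$ points against $\ell^1$ distance $\epsilon$, with both errors at most $1/3$, takes $\Theta(\max\{m^{2/3}\epsilon^{-4/3},m^{1/2}\epsilon^{-2}\})$ observations. We need the lower bound only for $\epsilon$ below an absolute constant. It transfers to $N_1$, because observed states can be turned into mixture data by adding noise.

For the upper bound, let $f^d,f^c$ be the densities of $\bar X$. Take $\chi$ as in Section 4.3 with $a>2\pi$, and let $\kappa_s$ have Fourier transform $\chi(\xi)e^{(s-1)\xi^2/2}$. Under $H_1$, Theorem 2.4 gives

$$
\epsilon\le C\|\kappa_s*(f^d-f^c)\|_1\le C\|\kappa_s\|_1\,\|f^d-f^c\|_1 .
$$

Under $H_0$ the densities coincide. Their derivatives have $L^1$ norm at most $s^{-1/2}$, and their mass outside $[-A,K+A]$ is uniformly small for a large constant $A$. Split this interval into bins of small constant width and add one bin for its complement. The two binned laws live on $O(K)$ points and stay a constant distance apart under $H_1$. Now apply [2].

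(b) The upper bound is part of Theorem 2.6. For the lower bound we build two priors by polynomial interpolation, in the spirit of the moment matching in [19]. Take all variances equal to $\sigma^2$, so that $\bar X$ is sufficient. Assume $\gamma<1$, and put

$$
n=\lceil K^{1-\gamma}\rceil,\qquad B=\lfloor K/2\rfloor,\qquad \lambda=2n/B\asymp K^{-\gamma},\qquad t_*=K^{-\gamma/2},\qquad D=\lceil6/\gamma\rceil .
$$

Let $\Pi_{t,x}=e^{-t}\sum_{r\ge0}\frac{t^r}{r!}N(x,s)^{\otimes r}$ be the law of a Poisson$(t)$ number of independent $N(x,s)$ variables. Below, $\|\cdot\|$ is the total variation norm.

Divide the states into $B$ blocks $\{2l-1,2l\}$. A block with parameter $(t,x,x')$ produces cases and controls with law $\Pi_{t,x}\otimes\Pi_{t,x'}$, shifted by $2l-1$. An offset in $[0,\zeta]$ belongs to the first state of the block, and the offset $1$ to the second. Call the parameter *null* if $x$ and $x'$ belong to the same state.

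Consider $F(t)=(\Pi_{t,1}-\Pi_{t,0})^{\otimes2}$. We approximate $F(\lambda)$ by a small signed combination of null blocks.

The measure-valued function $F$ is entire and has a double zero at $0$. Interpolate $F(t)/t^2$ at $t_i=it_*/D$, $i=1,\dots,D$. Since $\lambda\le t_*$ for large $K$ and $t_*^D\le K^{-3}$,

$$
\Big\|F(\lambda)-\sum_ia_iF(t_i)\Big\|=O(K^{-3}),\qquad |a_i|\le C(\lambda/t_*)^2 . \tag{9}
$$

Next let $x_j=j\zeta/M$, $j=1,\dots,M$, and let $\omega_j$ be the Lagrange coefficients for extrapolation from these nodes to $x=1$. Then $\sum_j\omega_j=1$ and

$$
\sum_j|\omega_j|\le\sum_j\frac{(M/\zeta)^{M-1}}{(j-1)!\,(M-j)!}\le(2e/\zeta)^M=:V .
$$

The $L^2$ norm of the Hermite polynomials gives $\|\partial_x^MN(x,s)^{\otimes r}\|\le\sqrt{M!}\,(r/s)^{M/2}$. Use the interpolation remainder for $r\le D$ and the Poisson tail for $r>D$. For $t\le t_*$ this yields

$$
\Big\|\Pi_{t,1}-\sum_j\omega_j\Pi_{t,x_j}\Big\|\le\frac{(D/s)^{M/2}}{\sqrt{M!}}+(1+V)\,t_*^D . \tag{10}
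$$

Take $M=\lfloor c\log K\rfloor$, with $c>0$ so small that $V\le K^{\gamma/8}$. The first term in (10) then decays faster than every power of $K$.

Substitute (10) in both factors of each $F(t_i)$ in (9). We obtain a finitely supported signed measure $\Sigma$ on null parameters with $t\le t_*$ such that

$$
\Big\|F(\lambda)-\int\Pi_{t,x}\otimes\Pi_{t,x'}\,d\Sigma\Big\|=O(K^{-2}). \tag{11}
$$

Its total mass is zero because $\sum_j\omega_j=1$. Moreover,

$$
\|\Sigma\|\le C(\lambda/t_*)^2V^2=O(K^{-3\gamma/4}),\qquad \int t\,d|\Sigma|\le t_*\|\Sigma\|=o(\lambda). \tag{12}
$$

Write $\Sigma=\Sigma_+-\Sigma_-$ for its Jordan decomposition, and define the priors

$$
\pi_0\propto\delta_{(\lambda,0,0)}+\delta_{(\lambda,1,1)}+\Sigma_-,\qquad \pi_1\propto\delta_{(\lambda,0,1)}+\delta_{(\lambda,1,0)}+\Sigma_+ .
$$

They have the same normalizing constant, $2+o(1)$. Draw the $B$ block parameters independently from $\pi_0$, or independently from $\pi_1$. By (11), the two resulting data laws are at distance $O(1/K)$.

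Condition on the parameters, and pool and randomly order the observations of each group. Each group is then a sample of Poisson size from an admissible mixture, with weights proportional to the block intensities. Under $\pi_0$, the hypothesis $H_0$ holds exactly.

By (12) and Markov's inequality, under either prior the blocks drawn from $\Sigma_\pm$ number $o_P(B)$ and have total intensity $o_P(B\lambda)$. Each group therefore has at least $n$ observations with probability tending to one. Under $\pi_1$, every other block puts cases and controls in different states, so $\|\alpha^d-\alpha^c\|_1\to2$ in probability.

If $N_2\le n$, a test applied to the first $n$ observations of each group would distinguish the two data laws with total error at most $2/3+o(1)$. This contradicts their distance being $O(1/K)$. ∎

### 4.5. Proof of Lemma 2.2

A spectral gap forces many sign changes, by a theorem of Eremenko and Novikov [6]. Lemma 2.1 applies only to finite sums, so we adapt the analytic-signal argument to truncations of the series.

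From (2), a cell function of size $A$ satisfies

$$
|\varphi(x+iy)|\le CA(1+x^2+y^2)\max_{(m,w)}\exp\frac{y^2-(x-m)^2}{2w}. \tag{13}
$$

The maximum is over its parameter segment, and $C$ depends only on a lower bound for the variances.

Suppose that $u\not\equiv0$ has gap $a$, and choose $q\pi<a_1<a_2<a$. Lowering all variances by $1/2$ gives $u=v*\phi_{1/2}$, where $v$ is real, bounded and has gap $a$. Let $\rho$ be a real smooth function equal to $0$ on $(-\infty,a_1]$ and to $1$ on $[a_2,\infty)$. Put

$$
k(z)=\frac1\pi\int\rho(\xi)e^{-\xi^2/4+i\xi z}d\xi,\qquad h(z)=\int v(r)\,k(z-r)\,dr .
$$

Two integrations by parts give $|k(x+iy)|\le Ce^{-a_1y}/(1+x^2)$ for $y\ge-1$. So $h$ is analytic for $y>-1$, with $|h(x+iy)|\le Ce^{-a_1y}$. The Fourier transform of $\operatorname{Re}k$ equals $e^{-\xi^2/4}$ near the support of $\hat v$. Hence $\operatorname{Re}h=u$ on $\mathbb R$.

By the canonical factorization [4, Chapter 1], a nonzero bounded analytic function in the upper half-plane can be written as $e^{ia_*z}h_0(z)$, where $a_*\ge0$, $h_0$ is bounded, and $\limsup_{y\to\infty}y^{-1}\log|h_0(iy)|=0$. Write $h$ in this form. Its decay gives $a_*\ge a_1$.

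Fix a small $\eta>0$ and let $Q$ be the rectangle $[-1,1]\times[0,2\eta]$. Let $u_R$ be the part of $u$ with anchors in $[-(1+4\eta)R,(1+4\eta)R]$. By (13), $|u-u_R|\le e^{-cR^2}$ on $RQ$ for large $R$. Put

$$
h_R=h+u_R-u+i\varepsilon_R,\qquad \varepsilon_R\in\mathbb R,\quad|\varepsilon_R|\le e^{-cR^2}.
$$

On the real line $\operatorname{Re}h_R=u_R$, which has finitely many zeros in $[-R,R]$ for large $R$. We can thus choose $\varepsilon_R$ so that $h_R$ has no zero there.

For a constant $C$ independent of $R$, the function $G(z)=C^{-1}e^{-ia_*Rz}h_R(Rz)$ is analytic near $Q$ and satisfies $|G|\le1$ on $Q$. Along a sequence $R\to\infty$ we also have $\Lambda:=-\log|G(i\eta)|=o(R)$.

Identify $Q$ conformally with the unit disc, sending $i\eta$ to $0$. Write $G=\mathcal Be^{-F}$, where $\mathcal B$ is a finite Blaschke product, $\operatorname{Re}F\ge0$ and $F(0)\in[0,\Lambda]$. Since $|F|^{1/2}\le\sqrt2\operatorname{Re}F^{1/2}$, the mean of $|F|^{1/2}$ on every circle about $0$ is at most $\sqrt{2\Lambda}$.

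The function $F$ extends continuously to the bottom side of $Q$, where $G\ne0$. By Fatou's lemma, there are points $x_-\in[-1,-1+\eta]$ and $x_+\in[1-\eta,1]$ on that side at which $|F|\le C_\eta\Lambda=o(R)$.

The argument of $\mathcal B$ is nondecreasing from $x_-$ to $x_+$. Therefore the argument of $h_R$ increases by at least $2a_*(1-\eta)R-o(R)$ from $Rx_-$ to $Rx_+$. Its real part $u_R$ then has at least $2a_*(1-\eta)R/\pi-o(R)$ sign changes.

By Lemma 2.1, $u_R$ has at most $q\,(2(1+4\eta)R+1)$ sign changes. Letting $R\to\infty$ and then $\eta\to0$ gives $a_*\le q\pi$, contradicting $a_*\ge a_1$. ∎

### 4.6. Proof of Lemma 2.3

We remove almost all of the smallest variance, and then compare growth along horizontal lines in the complex plane. Suppose that the sum vanishes but some $\varphi_k\not\equiv0$. Let $\delta\in(0,1)$ be small, depending only on $\zeta$.

If a cell function has $t>\delta$ in (2), split it into its two Gaussian terms. Their coefficients remain uniformly bounded. Keep the other cell functions whole. Call the resulting nonzero functions *pieces*. The variances within a piece differ by at most $\delta$, and we call the smallest its *level*.

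Let $w_*\ge1$ be the infimum of the levels, and lower every variance by $w_*-\delta$. The new sum is bounded, and its convolution with $\phi_{w_*-\delta}$ is zero. It therefore vanishes on $\mathbb R$, and hence on $\mathbb C$.

Let $\psi_k$ be the sum of the pieces of cell $k$ whose new level is below $4\delta$. Its variances lie in $[\delta,5\delta]$. Applying (13) to all the other pieces gives

$$
\sup_x\Big|\sum_k\psi_k(x-k+iy)\Big|\le C_\delta(1+y^2)\,e^{y^2/(8\delta)} . \tag{14}
$$

Put $M_k(y)=\sup_x|\psi_k(x+iy)|$. For each $y$ these numbers are bounded in $k$.

Some cell $k_0$ has a piece of level below $2\delta$, whose variances are thus below $3\delta$. We claim that

$$
M_{k_0}(y)\ge c\,e^{y^2/(6\delta)}\qquad\text{for large }y. \tag{15}
$$

This is clear if $\psi_{k_0}$ is a nonzero polynomial times one Gaussian. Otherwise it combines two distinct Gaussians with nonzero coefficients. If their variances differ, the narrower one dominates at its mean. If both have variance $w$, their moduli are $e^{y^2/(2w)}$ times two different functions of $x$, and (15) follows from the triangle inequality.

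Next we show that, with an absolute constant $C$ and for every $y$,

$$
|\psi_k(x+iy)|\le C\delta^{-1}(1+x^2)\,e^{-(|x|-\zeta)^2/(10\delta)}\,M_k(y),\qquad |x|\ge\tfrac12 . \tag{16}
$$

By continuity it suffices to treat a combination of two Gaussians with nonzero coefficients. For fixed $y$, write it, up to sign, as $e^{Q_1(x)}-e^{Q_2(x)}$. Here $Q_1,Q_2$ are complex quadratics with $|e^{Q_j(x)}|=B_je^{-(x-m_j)^2/(2w_j)}$ and $B_1\ge B_2$.

If $M_k\ge B_1/4$, then (16) is immediate. Otherwise, on $I=[m_1-\sqrt\delta,m_1+\sqrt\delta]$ we have $|e^{Q_1}|\ge B_1/2$, and so $|1-e^{Q_2-Q_1}|\le2M_k/B_1<1/2$. After changing $Q_2$ by a multiple of $2\pi i$, this gives $|Q_2-Q_1|\le4M_k/B_1$ on $I$. Interpolation at the midpoint and endpoints of $I$ yields

$$
|Q_2(x)-Q_1(x)|\le C\delta^{-1}(1+x^2)M_k/B_1\qquad(x\in\mathbb R).
$$

Now (16) follows from $|e^{Q_1}-e^{Q_2}|\le|Q_1-Q_2|\max_j|e^{Q_j}|$.

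Because $\zeta<1/2$, we can choose $\delta$ so small that the factors multiplying $M_k(y)$ in (16) sum to at most $1/4$ over the points with $|x|\ge1/2$ of any translate of $\mathbb Z$. Then each nonzero $M_k(y)$ is attained at some $|x|<1/2$. At the corresponding point $k+x+iy$, all other cells together contribute at most $\frac14\sup_jM_j(y)$. The left side of (14) is therefore at least $\frac34\sup_kM_k(y)$, which contradicts (15) for large $y$. ∎
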